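# A power law for inexact Positivstellensatz relaxations of quadratic distance problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The squared distance from the origin to a polynomial surface can be bounded from below by a sum-of-squares relaxation with one polynomial multiplier. This paper considers surfaces of degree $d\ge3$ that miss the origin and whose leading form is a product of distinct irreducible indefinite forms. For them the relaxation has value zero at every order, although positive and even tight values have been reported. The value is determined here when the coefficients of the certificate are matched only up to a tolerance $\eta$. At order $k$ it lies between two constant multiples of $k^{d-2}\eta^{(d-2)/(2k-2)}$, uniformly in $k$ and $\eta$, as long as this quantity is below a constant. For fixed $k>d/2$, its leading term as $\eta\to0$ depends only on the leading form and the constant term of the constraint. If the constraint is symmetrized, then at orders $k>d$ and for generic lower order terms the exponent $d-2$ becomes $2d-4$ for even $d$ and $2d-3$ for odd $d$.**

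## I. Introduction

Stability margins and estimates of domains of attraction can often be obtained by minimizing $\|x\|^2$ on a polynomial surface $w(x)=0$ [1], [2]. Garulli, Masi and Vicino [1] compare several Sum of Squares (SOS) relaxations of this nonconvex problem. The simplest, which goes back to Parrilo [3], is their *P-relaxation*: maximize $c$ such that $\|x\|^2-c+p(x)w(x)$ is SOS for some polynomial $p$. In their two examples the computed bound rises steadily with the degree of $p$. It overtakes the relaxation based on homogeneous forms [2], and in one case it reaches the true optimum.

In both examples, however, the exact value of the P-relaxation is zero for every degree of $p$. This follows from the stability of sums of squares on unbounded sets [4], [5], and is verified in Section IV-D. It raises the question studied here: *when the exact bound is zero, what does an inexact solution of the P-relaxation measure?*

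It is known that a solver can return the true optimum of a polynomial problem in place of the value of its relaxation [6], [7]. The qualitative explanation is that nonnegative polynomials become SOS after small perturbations of high degree [8], [9]. Lasserre and Magron [10] turned this into a model of an inexact solver, which is adopted below. Klep, Magron and Schötz [11] give explicit sufficient degrees for factorially weighted perturbations of polynomials nonnegative on $\mathbb R^n$. Potechin and Yang [12] bound from below the distance of a Motzkin-type polynomial from the SOS cone of high degree. Recent numerical evidence of false convergence is given in [13]. To the best of the author's knowledge, matching upper and lower bounds on the spurious value, in terms of both order and tolerance, have not been obtained.

Let $w(0)=1$, let $w$ have degree $d\ge3$, and let its leading form be a product of distinct irreducible indefinite forms. For certificates of degree $2k$ and tolerance $\eta$, put
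$$\sigma=k\,\eta^{1/(2k-2)} .$$
The main result is that, for $\sigma$ below a constant, the value is of exact order $\sigma^{d-2}$, with constants depending only on $w$. Two further results are proved under the same hypotheses.

- For fixed $k>d/2$, the leading coefficient as $\eta\to0$ is the value of a semidefinite program involving only the leading form of $w$.
- The canonical form of [1], [2] replaces $w(x)$ by $w(x)w(-x)$. This leaves the optimum unchanged, but it can change the exponent. The new exponent is found for $k>d$, under a coprimality condition which is automatic when the leading form is irreducible.

The lower bounds use a Jackson-type kernel. The upper bounds rest on a growth estimate on the complex surface that is uniform in the degree. Its method, a Phragmén–Lindelöf argument along real branches at infinity, is modeled on [14], [15]. The form needed here is proved in full.

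Section II states the problem and the assumption. Section III defines the inexact relaxation and develops the two tools. Section IV contains the theorems and the examples, and Section V concludes.

## II. Quadratic distance problems

After a linear change of variables, a quadratic distance problem reads
$$c_{min}=\min\{\|x\|^2:\ x\in\mathbb R^n,\ w(x)=0\}. \tag{1}$$
Throughout, $n\ge2$ and
$$w=1+w_1+\dots+w_d,\qquad d\ge3,$$
where $w_j$ is a form of degree $j$ and $w_d\ne0$. The *canonical form* of (1) is the problem with constraint
$$W(x)=w(x)w(-x). \tag{2}$$

*Assumption 2.1:* The form $w_d$ has no repeated factor, and each of its irreducible real factors takes both signs.

If an irreducible real polynomial takes both signs, its real zero set has dimension $n-1$, and it divides every polynomial vanishing on that set [16, Thm. 4.5.1]. It is also irreducible over $\mathbb C$, since otherwise it would be, up to sign, a product of two conjugate polynomials.

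For $n\ge3$, a generic form is irreducible and either definite or indefinite. If $w_d$ is definite, the surface is compact and the P-relaxation converges to $c_{min}$ by Schmüdgen's theorem [17]. Assumption 2.1 covers the other generic case. For $n=2$, it says that $w_d$ is a product of $d$ distinct real linear forms.

## III. Convex relaxations with tolerance

Write $t=\|x\|^2$, and write $f_1\preceq f_2$ if $f_2-f_1$ is SOS. A univariate polynomial $F$ that is nonnegative on $[0,\infty)$ equals $s_0(t)+ts_1(t)$ with $s_0,s_1$ SOS. Hence $F(\|x\|^2)$ is SOS. The letter $C$ denotes positive constants that depend only on $w$, unless stated otherwise.

### A. The inexact P-relaxation

For an integer $k\ge d/2$ and $\eta\ge0$, define
$$c_k(\eta)=\sup\{c:\ t-c+pw+e\ \text{ is SOS}\}. \tag{3}$$
Here $p$ and $e$ range over polynomials such that $\deg(pw)\le2k$, $\deg e\le2k$, and all coefficients of $e$ lie in $[-\eta,\eta]$. Thus $e$ is the residual allowed in the linear equations of the semidefinite program, as in [10]. The P-relaxation of [1] is the case $\eta=0$. The same quantity with $W$ in place of $w$ is denoted by $c_k^W(\eta)$.

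The next fact is a special case of the stability arguments in [4], [5].

*Proposition 3.1:* Under Assumption 2.1, $c_k(0)=0$ for all $k\ge d/2$.

*Proof:* Clearly $c=0$ is feasible. Let $t-c+pw=\sum q_i^2$. By subtracting multiples of $w$ from the $q_i$ and changing $p$, one can assume that no nonzero $q_i$ has a leading form divisible by $w_d$.

Suppose that $j=\max\deg q_i\ge2$. The squares of the leading forms of degree $j$ then add up to a multiple of $w_d$. Each of these forms vanishes on the real zeros of $w_d$, so it is divisible by $w_d$, a contradiction. Therefore the $q_i$ are affine. Since $d\ge3$, this gives $p=0$ and $c\le0$. $\diamondsuit$

### B. Construction of certificates

For an integer $m\ge2$ and $0<\delta\le1$, put $\tau=\delta^2t$ and $T=\tau+\tau^m$.

*Lemma 3.1:* Let all terms of $f$ have degree between $2$ and $j$, where $j\le2m$. Let $|f|_1$ be the sum of the absolute values of its coefficients. Then $f\preceq|f|_1\delta^{-j}T$.

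*Proof:* Put $y=\delta x$. If $2\le|\alpha|\le j$, write $\alpha=\alpha'+\alpha''$ with $1\le|\alpha'|,|\alpha''|\le m$. Then
$$\pm y^\alpha\preceq\tfrac12(y^{2\alpha'}+y^{2\alpha''})\preceq\tfrac12(\tau^{|\alpha'|}+\tau^{|\alpha''|})\preceq T .$$
Multiply by $\delta^{-|\alpha|}\le\delta^{-j}$ and sum over the terms of $f$. $\diamondsuit$

The next lemma converts an inequality of fixed degree into certificates of all higher orders. It holds for any constraint polynomial, and in particular for $W$.

*Lemma 3.2:* Let $k\ge m\ge2$, $\eta>0$ and $\delta=\min\{1,\sigma/(12mn)\}$. Suppose that
$$1\preceq p_0w+\lambda T \tag{4}$$
for some $\lambda\ge1$ and some $p_0$ with $\deg(p_0w)\le2m$. Then
$$c_k(\eta)\ge\frac1{(m+1)\lambda\delta^2}.$$

*Proof:* Let $N=2\nu+1$ be the largest odd integer with $(m-1)N\le k-1$. Then $N\ge k/(6m)$. Define a polynomial $\kappa$ of degree $\nu$ in $\tau$ by
$$\kappa=\frac{\sin N\phi}{N\sin\phi}=\frac1N\sum_{|j|\le\nu}\cos2j\phi,\qquad \tau=N^2\sin^2\phi .$$
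With $\Gamma=\max\{1,4\tau/N^2\}$, for all $\tau\ge0$ one has
$$1-\tau\le\kappa^2\le\min\{1,1/\tau\}\,\Gamma^N. \tag{5}$$
Indeed, $\cos2j\phi\ge1-2j^2\sin^2\phi$ gives $\kappa\ge1-\tau/2$ for $\tau\le1$, which proves the left inequality. The right one is immediate for $\tau\le N^2$. For $\tau>N^2$, the quantity $\tau\kappa^2$ is the square of the Chebyshev polynomial of degree $N$ at $\sqrt\tau/N$. It is therefore at most $(4\tau/N^2)^N$.

Choose
$$\psi=\kappa^{2m-2},\qquad c=\frac1{(m+1)\lambda\delta^2},\qquad p=c\psi p_0,\qquad e=\eta n^{-k}t^k .$$
The coefficients of $e$ lie in $[0,\eta]$, and $\deg(pw)\le2(m-1)(N-1)+2m\le2k$. Moreover,
$$t-c+pw+e=c\psi\,(p_0w+\lambda T-1)+F(t),$$
where $F=t-c(1-\psi)-c\lambda\psi T+e$. The first summand is SOS by (4), so it suffices to show that $F\ge0$ on $[0,\infty)$.

By (5) and Bernoulli's inequality,
$$1-\psi\le(m-1)\tau,\qquad \psi T\le2\tau\,\Gamma^{k-1}.$$
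Since $\lambda\ge1$, it follows that
$$F\ge e-\tfrac2{m+1}\,t\,(\Gamma^{k-1}-1)\ge\big(\eta n^{-k}-(2\delta/N)^{2k-2}\big)t^k .$$
The last expression is nonnegative, because $2\delta/N\le\sigma/(nk)=\eta^{1/(2k-2)}/n$ and $2k-2\ge k$. $\diamondsuit$

### C. A growth estimate on the complex surface

Let Assumption 2.1 hold. The rescaled constraint is
$$w^\delta(y)=\delta^dw(y/\delta)=w_d(y)+\delta w_{d-1}(y)+\dots+\delta^d .$$
Rotate the coordinates so that $w_d(0,\dots,0,1)\neq0$, and write $y=(a,\zeta)$ with $a\in\mathbb C^{n-1}$. A polynomial is called *reduced* if its degree in $\zeta$ is less than $d$. Division by $w^\delta$ with respect to $\zeta$ leaves a reduced remainder and does not increase the total degree.

Fix a real form $h$ having no common factor with $w_d$. One can take $h=1$ until Section IV-C. Let $\Delta(a)$ be the discriminant of $w_d(a,\cdot)$, multiplied by the product of the values of $h(a,\cdot)$ at its roots. Then $\Delta$ is a nonzero form, and
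$$X=\{z=(a,\zeta)\in\mathbb C^n:\ w_d(z)=0,\ \Delta(a)\ne0\}$$
is an unramified $d$-sheeted covering of $\{\Delta\ne0\}$ on which $h$ has no zero.

The connected components of $X$ correspond to the irreducible factors of $w_d$. Each component contains a real point. In fact, the real zeros of a factor have dimension $n-1$ and project finite-to-one to $\mathbb R^{n-1}$, so they cannot all lie over $\{\Delta=0\}$.

Three subsets of $X$ are now fixed.

- Take $a_0$ with $\Delta(a_0)\ne0$. For a large $\rho$, the form $\Delta$ has no zero on $K_0=\{a+sa_0:\|a\|\le1,\ |s|=\rho\}$. Let $K$ be the compact set of points of $X$ over $K_0$.
- In each component, choose a real point and lift to $X$ a small closed real ball around its projection. The union $J$ of these lifts consists of real points.
- Let $\Omega$ be a relatively compact open subset of $X$ that contains $K\cup J$ and meets each component in a connected set.

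By the implicit function theorem and compactness, there is $\delta_0\in(0,1]$ with the following properties. For $z=(a,\zeta)\in\overline\Omega$ and complex $|\epsilon|\le\delta_0$, the root $\zeta$ continues holomorphically to a root $\zeta(z,\epsilon)$ of $w^\epsilon(a,\cdot)$. This root is real when $z$ and $\epsilon$ are real. Over $K_0$, the $d$ continued roots remain uniformly separated. The constant $\delta_0$ will be decreased a finite number of times.

For $0<\delta\le\delta_0$ and complex $|s|\ge1$, define
$$y_z(s)=s\,\big(a,\zeta(z,\delta/s)\big).$$
By homogeneity, $w^\delta(y_z(s))=0$. There is also a constant $B\ge6$ such that $\|y_z(s)\|\le B|s|$ for all $z\in\Omega$.

*Lemma 3.3:* For every reduced $Q$, every $r\ge1$ and $0<\delta\le\delta_0$,
$$\max_{y\in\mathbb C^n,\ \|y\|\le r}|Q(y)|\le C\max_{z\in K}|Q(y_z(r))| .$$

*Proof:* For $a\in K_0$, the polynomial $\xi\mapsto Q(ra,r\xi)$ has degree less than $d$. It takes the values $Q(y_z(r))$ at the $d$ nodes $\zeta(z,\delta/r)$, where $z$ lies over $a$. The nodes are bounded and uniformly separated. Lagrange interpolation therefore gives the required bound for $a\in K_0$ and $|\xi|\le1$. The maximum principle for $s\mapsto Q(r(a+sa_0),r\xi)$ extends it to $\|a\|\le1$. $\diamondsuit$

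The following standard form of the two-constants theorem is also needed. There is $\theta\in(0,1)$ such that every bounded holomorphic function $b$ on $\Omega$ satisfies
$$\sup_K|b|\le\big(\sup_J|b|\big)^\theta\big(\sup_\Omega|b|\big)^{1-\theta}. \tag{6}$$
This holds because $J$ is nonpluripolar in every component of $\Omega$ [18]. It can also be obtained by applying the one-variable theorem to each coordinate near $J$, and then the three circles theorem along a chain of balls.

*Proposition 3.2:* Let $0<\delta\le\delta_0$ and $k\ge1$. Let $Q$ be a real reduced polynomial of degree at most $k$ such that
$$Q(y)^2\le(1+\|y\|^2)\,(1+\|y\|^2/k^2)^k \tag{7}$$
at all real zeros of $w^\delta$. Then $|Q(y)|\le C$ for all $y\in\mathbb C^n$ with $\|y\|\le B$. The constant does not depend on $k$ or $\delta$.

*Proof:* Let $M=\max\{1,\max_{\|y\|\le B}|Q(y)|\}$, and consider the Laurent expansion
$$f(z,s)=Q(y_z(s))=\sum_{j\le k}b_j(z)s^j,\qquad z\in\Omega,\ |s|\ge1 .$$
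The $b_j$ are holomorphic on $\Omega$. Since $|f|\le M$ for $|s|=1$, one has $|b_j|\le M$ on $\Omega$.

Now let $z\in J$, and put $\varphi(s)=(1-iBs)(1-iBs/k)^k$. In the closed upper half-plane, $1\le|\varphi(s)|\le\exp(2B|s|)$. For real $s$ with $|s|\ge1$, the point $y_z(s)$ is a real zero of $w^\delta$, so (7) gives $|f|\le|\varphi|$. Thus $f/\varphi$ is bounded and holomorphic on $\{\operatorname{Im}s>0,\ |s|>1\}$. Its modulus is at most $1$ on the two boundary rays and at most $M$ on the half-circle.

The map $s\mapsto s+1/s$ sends this domain onto the upper half-plane, and the half-circle onto $[-2,2]$. For $|s|\ge3$ one has $|s+1/s|\ge2$, so the harmonic measure of the half-circle at $s$ is at most $1/2$. The lower half-plane is treated by conjugation. Hence
$$|f(z,s)|\le M^{1/2}\exp(2B|s|),\qquad z\in J,\ |s|\ge3 .$$
Cauchy's estimate on $|s|=\Lambda$ and (6) now give, for every $\Lambda\ge3$,
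$$\sup_K|b_j|\le M^{1-\theta/2}\exp(2B\Lambda)\,\Lambda^{-j\theta}.$$

Take $\Lambda=3$ for $j\le0$, and $\Lambda=(2B)^{1/\theta}$ for $j\ge1$. Since $B\ge6$, in both cases
$$B^j\sup_K|b_j|\le C\,2^{-|j|}M^{1-\theta/2}.$$
Summing over $j$ gives $|f(z,B)|\le CM^{1-\theta/2}$ on $K$. Lemma 3.3 with $r=B$ then yields $M\le CM^{1-\theta/2}$. Therefore $M$ is bounded by a constant. $\diamondsuit$

## IV. Value of the inexact relaxation

### A. The power law

Recall that $\sigma=k\eta^{1/(2k-2)}$.

*Theorem 4.1:* There are positive constants $A_1,A_2,\sigma_0$, depending only on $w$, such that the following statements hold for all integers $k\ge d/2$ and all $\eta>0$.

a) $c_k(\eta)\ge A_1\min\{\sigma,1\}^{d-2}$.

b) If Assumption 2.1 holds and $\sigma\le\sigma_0$, then
$$A_1\,k^{d-2}\eta^{\frac{d-2}{2k-2}}\le c_k(\eta)\le A_2\,k^{d-2}\eta^{\frac{d-2}{2k-2}} .$$

*Proof:* a) Let $m=\lceil d/2\rceil$ and $f=w_1^2-2(w_2+\dots+w_d)$. Then
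$$2w-1+f=(1+w_1)^2 .$$
By Lemma 3.1, inequality (4) holds with $p_0=2$ and $\lambda=C\delta^{-d}$. Lemma 3.2 gives the claim.

b) With $\sigma_0\le1$, only the upper bound remains. Let $c\ge0$ and $t-c+pw+e=\sum q_i^2$ as in (3). Put $\delta=(n+1)^2\sigma$, and choose $\sigma_0$ so that $\delta\le\delta_0$. Substitute $x=y/\delta$ and multiply by $\delta^2$. This gives
$$\|y\|^2-\delta^2c+\tilde p\,w^\delta+\tilde e=\sum\tilde q_i^2, \tag{8}$$
where $\tilde e(y)=\delta^2e(y/\delta)$ and $\deg\tilde q_i\le k$.

The polynomial $e$ has at most $(n+1)^{2k}\le(n+1)^{4k-4}$ terms, and $\eta=(\delta/k)^{2k-2}(n+1)^{4-4k}$. Hence
$$|\tilde e(y)|\le k^{2-2k}\max\{1,\|y\|\}^{2k},\qquad y\in\mathbb C^n . \tag{9}$$
This bound is invariant under rotations, so the coordinates of Section III-C can be used. By (8) and (9), the sum $\sum\tilde q_i^2$ is at most the right side of (7) at the real zeros of $w^\delta$.

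Let $Q_i$ be the remainder of $\tilde q_i$ modulo $w^\delta$. By the Cauchy–Schwarz inequality, Proposition 3.2 applies to every combination of the $Q_i$ with a real unit coefficient vector. Treating real and imaginary parts separately, one obtains
$$\sum|Q_i(y)|^2\le C,\qquad y\in\mathbb C^n,\ \|y\|\le B, \tag{10}$$
regardless of the number of squares.

For some polynomial $R$, identity (8) becomes
$$\|y\|^2-\delta^2c+R\,w^\delta+\tilde e=\sum Q_i^2 . \tag{11}$$
At complex points, $\|y\|^2$ in this identity stands for the polynomial $\sum y_j^2$. On the circle $y=(0,\dots,0,\zeta)$, $|\zeta|=1$, the modulus of $w^\delta$ is bounded below for small $\delta$. Thus (9), (10) and the maximum principle give $|R(0)|\le C(1+\delta^2c)$.

Since $w^\delta(0)=\delta^d$, evaluating (11) at the origin gives
$$c\le\eta+R(0)\,\delta^{d-2}. \tag{12}$$
For small $\delta$ it follows that $c\le2\eta+C\delta^{d-2}$. Finally, $\eta\le\sigma^{2k-2}\le\sigma^{d-2}$. $\diamondsuit$

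In particular, under Assumption 2.1, the tolerance needed to bring $c_k(\eta)$ below a sufficiently small $\varepsilon$ is given by
$$\log_2\frac1\eta=(2k-2)\Big(\log_2k+\frac{\log_2(1/\varepsilon)}{d-2}+O(1)\Big).$$

*Remark 4.1:* The other tolerance considered in [10] allows the Gram matrix to have eigenvalues down to $-\eta$. This amounts to fixing $e=\eta\sum_{|\alpha|\le k}x^{2\alpha}$. Such an $e$ is admissible in (3), and it satisfies $\eta n^{-k}t^k\preceq e$. Hence Theorem 4.1, and Theorem 4.3 below, hold for that model as well.

### B. The leading coefficient

Define
$$\gamma_k=\sup\{p(0):\ \|y\|^2+p\,w_d+e\ \text{ is SOS}\}, \tag{13}$$
where $\deg p\le2k-d$ and $e$ is a *form* of degree $2k$ with coefficients in $[-1,1]$. This is a semidefinite program that involves only $w_d$.

*Theorem 4.2:* Let Assumption 2.1 hold and let $k>d/2$. Then
$$\lim_{\eta\to0^+}\eta^{-\frac{d-2}{2k-2}}\,c_k(\eta)=\gamma_k,\qquad A_1k^{d-2}\le\gamma_k\le A_2k^{d-2}.$$

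*Proof:* In this proof $\delta=\eta^{1/(2k-2)}$, and constants may depend on $k$.

Take a sequence $\eta\to0$ and feasible values $c\ge0$ for which $c/\delta^{d-2}$ tends to the upper limit. Form (11) with the present $\delta$. This scale differs from the previous one by a fixed factor. Hence (10) shows that $\sum Q_i^2$, which has degree at most $2k$, has bounded coefficients. The coefficients of $\tilde e$ in degree $j$ are at most $\delta^{2k-j}$ in modulus, and $\delta^2c\to0$ by Theorem 4.1. Division by $w^\delta$ then shows that $R$ has degree at most $2k-d$ and bounded coefficients.

Pass to a subsequence along which $R$ and $\tilde e$ converge. The SOS cone in degree at most $2k$ is closed, so the limits are feasible in (13). Since $\eta/\delta^{d-2}=\delta^{2k-d}\to0$, inequality (12) shows that the upper limit is at most $\gamma_k$.

Conversely, let $(p,e)$ be feasible in (13), and let $0<\mu<1$. In this part, constants may also depend on $p$. Put
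$$p_\mu=(1-\mu)p,\qquad e_\mu=(1-\mu)e+\mu n^{-k}\|y\|^{2k},\qquad T_1=\|y\|^2+\|y\|^{2k}.$$
The coefficients of $e_\mu$ lie in $[-1,1]$, and
$$\mu n^{-k}T_1\preceq\|y\|^2+p_\mu w_d+e_\mu .$$
Write $p_\mu(w^\delta-w_d)=p_\mu(0)\delta^d+\ell+f$. Here $\ell$ is a linear form with coefficients $O(\delta^{d-1})$. The terms of $f$ have degree between $2$ and $2k$, and coefficients $O(\delta)$. Lemma 3.1 and completion of the square give
$$-f\preceq C\delta\,T_1,\qquad -\ell\preceq\delta^{1/2}\|y\|^2+C\delta^{2d-5/2}.$$
Therefore, for small $\delta$, the polynomial
$$\|y\|^2+p_\mu w^\delta+e_\mu-p_\mu(0)\delta^d+C\delta^{2d-5/2}$$
is SOS. Setting $y=\delta x$ and dividing by $\delta^2$ gives a certificate in (3) with
$$c=\delta^{d-2}\big(p_\mu(0)-C\delta^{d-5/2}\big).$$
Since $d\ge3$, the lower limit is at least $(1-\mu)p(0)$, and hence at least $\gamma_k$. The bounds on $\gamma_k$ follow from Theorem 4.1. $\diamondsuit$

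Subtracting a large multiple of $\|x\|^2$ from $w$ makes $c_{min}$ arbitrarily small and leaves $\gamma_k$ unchanged. Thus the leading term of the inexact bound does not determine the distance being sought.

### C. Effect of the canonical form

The leading form of $W$ is $\pm w_d^2$, so $W$ never satisfies Assumption 2.1. Write $w=u+v$, with $u$ even and $v$ odd, so that $W=u^2-v^2$. Define
$$G=u\quad(d\text{ odd}),\qquad G=-v\quad(d\text{ even}).$$
Let $g=\deg G<d$, with $g=0$ if $G=0$.

*Theorem 4.3:* Let Assumption 2.1 hold. Suppose that either $G=0$ or the leading form of $G$ has no common factor with $w_d$. Put
$$\beta=\begin{cases}\max\{d,2g\}-2,& d\text{ even},\\ d+g-2,& d\text{ odd}.\end{cases}$$
There are positive constants $A_1',A_2',\sigma_0'$, depending only on $w$, such that
$$A_1'\sigma^\beta\le c_k^W(\eta)\le A_2'\sigma^\beta$$
for all integers $k>d$ and all $\eta>0$ with $\sigma\le\sigma_0'$.

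The condition on $G$ is automatic when $w_d$ is irreducible. For generic lower order terms it holds with $g=d-1$. In that case $\beta=2d-4$ for even $d$, and $\beta=2d-3$ for odd $d$.

*Proof:* *Lower bound.* By Lemma 3.2 with $m=d+1$, it suffices to establish (4) for $W$ with $\lambda=C\delta^{-\beta-2}$.

Let $d$ be even. Then
$$(u-1)^2=W-1+(v^2-2u+2).$$
The terms of $v^2-2u+2$ have degree between $2$ and $\beta+2$, so Lemma 3.1 gives (4).

Let $d$ be odd. Write $v=w_1+\sum x_jv_j$, where each $v_j$ has degree at most $d-1$ and no constant term. Then $v^2=vw_1+\sum(x_jv)v_j$. Bounding each product by squares gives, for every $\mu>0$,
$$v^2\preceq w_1^2+\mu\,tv^2+\mu^{-1}\sum v_j^2 .$$
Since $1=W+v^2+(1-u^2)$ and $tv^2=tu^2-tW$, it follows that
$$1\preceq(1-\mu t)W+(1-u^2)+w_1^2+\mu\,tu^2+\mu^{-1}\sum v_j^2 .$$
The polynomials $1-u^2$, $w_1^2$, $tu^2$ and $\sum v_j^2$ have no terms of degree less than $2$. Their degrees are at most $2g$, $2$, $2g+2$ and $2d-2$, respectively. With $\mu=\delta^{g+2-d}$, Lemma 3.1 bounds each of the last four summands by $C\delta^{-d-g}T$. This is (4).

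*Upper bound.* A certificate for $W$ is also one for $w$. Thus $c_k^W(\eta)\le A_2\sigma^{d-2}$ for small $\sigma$, which settles the case $G=0$.

Let $G\neq0$, and take its leading form as the form $h$ of Section III-C. Rescale a certificate with $c\ge0$ as in (8), with $\delta=(n+1)^2\sigma$. The constraint becomes $w_+w_-$, where $w_\pm(y)=w^\delta(\pm y)$. Put
$$\omega=\delta^{d-g},\qquad G^\delta(y)=\delta^gG(y/\delta)=h(y)+O(\delta).$$
The definition of $G$ gives $w(-x)\equiv2G(x)$ modulo $w(x)$. Hence
$$w_-\equiv2\omega G^\delta\pmod{w_+}. \tag{14}$$

Divide $\tilde q_i$ by $w_-$, and then divide the quotient by $w_+$. This gives reduced polynomials $Q_i,U_i$ with
$$\tilde q_i\equiv Q_i+w_-U_i\pmod{w_+w_-}.$$
Let $Q_i^+$ be the remainder of $\tilde q_i$ modulo $w_+$. The sum $\sum\tilde q_i^2$ is at most the right side of (7) at the real zeros of both factors. Proposition 3.2, applied to the remainders of $\tilde q_i(y)$ and of $\tilde q_i(-y)$, shows that both families $Q_i^+$ and $Q_i$ satisfy (10).

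At the points $y_z(1)$, $z\in K$, relation (14) gives
$$2\omega G^\delta U_i=Q_i^+-Q_i .$$
For small $\delta$, the modulus of $G^\delta$ is bounded below at these points, since $y_z(1)\to z$ uniformly and $h$ has no zero on $K$. Apply Lemma 3.3 with $r=1$ to the real unit combinations of the $U_i$. This yields
$$\sum|U_i(y)|^2\le C\omega^{-2},\qquad\|y\|\le1 . \tag{15}$$

By (14), the sum $\sum\tilde q_i^2$ is congruent modulo $w_+w_-$ to
$$\Phi=\sum\big(Q_i^2+2w_-Q_iU_i+2\omega G^\delta w_-U_i^2\big).$$
By (10) and (15), $|\Phi|\le C/\omega$ on the complex unit ball. Write
$$\|y\|^2-\delta^2c+R\,w_+w_-+\tilde e=\Phi .$$
The maximum principle, used as after (11), gives $|R(0)|\le C(\omega^{-1}+\delta^2c)$. Evaluating at the origin, for small $\delta$ one gets
$$\tfrac12\delta^2c\le\delta^2\eta+C\delta^{d+g}-\Phi(0). \tag{16}$$

Parity enters through the identity
$$\Phi(0)=\sum\big(Q_i(0)+\delta^dU_i(0)\big)^2+(2G(0)-1)\,\delta^{2d}\sum U_i(0)^2 .$$
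For odd $d$ one has $G(0)=1$, so $\Phi(0)\ge0$. Then (16) gives $c\le2\eta+C\delta^{d+g-2}$.

For even $d$ one has $G(0)=0$, so $\Phi(0)\ge-C\delta^{2g}$ by (15). Then (16) gives $c\le2\eta+C\delta^{2g-2}$, in addition to the bound $A_2\sigma^{d-2}$ already noted.

In both cases $\eta\le\sigma^{2k-2}\le\sigma^\beta$, which completes the proof. $\diamondsuit$

### D. Examples

The two problems below are Examples 4.1 and 4.2 of [1]. Their constraints are already even and are used there without symmetrization. As in [1], $r=2k-d$ denotes the degree of the multiplier.

*Example 4.1:* Let $n=3$ and $w=1+w_6$, where
$$w_6=10(x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2x_3^2+x_3^6)-\|x\|^6 .$$
On $x_3=0$ this form equals
$$-(x_1^2+x_2^2)(x_1^4-8x_1^2x_2^2+x_2^4),$$
and the quartic factor has four distinct real linear factors. Hence $w_6$ has no repeated factor.

An irreducible factor that does not change sign must restrict to a multiple of $x_1^2+x_2^2$, so there is at most one. Since $w_6$ is even in each variable, that factor would be $x_1^2+x_2^2+bx_3^2$ with $b\ge0$. Setting $x_1=0$, $x_2^2=-b$, $x_3=1$ would give $(1-b)^3=10$, which is impossible.

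Thus Assumption 2.1 holds. The exact value is zero for every $r$, and the inexact value is of order $\eta^{4/(r+4)}$ as $\eta\to0$.

*Example 4.2:* Let $n=4$ and $w=1+w_4$, where
$$w_4=10(x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2+x_4^4-4x_1x_2x_3x_4)-\|x\|^4 .$$
On $x_3=x_4=0$ this form equals $-(x_1^4-8x_1^2x_2^2+x_2^4)$. Every factor of $w_4$ is therefore simple and changes sign. The exact value is again zero for every $r$, and the inexact value is of order $\eta^{2/(r+2)}$ as $\eta\to0$.

Consequently, none of the positive entries in Tables I and II of [1] is the value of the P-relaxation. In exact arithmetic, that relaxation does not overtake the one based on homogeneous forms in either example.

Table I sets the reported entries beside $\sigma$ for the illustrative choice $\eta=10^{-8}$. The entries become of order one roughly where $\sigma$ does. The comparison is only qualitative, since (3) idealizes a solver and the constants have not been evaluated.

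| $r$ | 0 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| Example 4.1, reported in [1] | 0 | 0.0037 | 0.0593 | 0.2198 | 0.7037 | 1 |
| Example 4.1, $\sigma$ | 0.03 | 0.19 | 0.50 | 0.95 | 1.51 | 2.15 |
| Example 4.2, reported in [1] | 0.0002 | 0.0182 | 0.1037 | 0.2950 | 0.6485 | 0.9350 |
| Example 4.2, $\sigma$ | 0.0002 | 0.03 | 0.19 | 0.50 | 0.95 | 1.51 |
| Exact value, both examples | 0 | 0 | 0 | 0 | 0 | 0 |

TABLE I. Reported and exact values of the P-relaxation, with $\sigma$ evaluated at $\eta=10^{-8}$.

## V. Conclusions

Under Assumption 2.1, the P-relaxation has exact value zero, and its value with tolerance $\eta$ is governed by the parameter $\sigma=k\eta^{1/(2k-2)}$. For small $\sigma$ the value is of order $\sigma^{d-2}$. At a fixed order $k>d/2$, its leading coefficient ignores all terms of the constraint between the constant and the leading form. Passing to the canonical form preserves the optimum but, under the hypotheses of Theorem 4.3, gives an exponent that depends on the parity of the degree.

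Two questions are left open. The first is whether $\gamma_k/k^{d-2}$ has a limit. The second is to find the corresponding law for arbitrary leading forms with repeated or semidefinite factors.
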